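\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1 (restated for all horizons)}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mas}{\mathrm{mas}}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*)}

\title{Feedback Graphs with Switching Costs:\\Sharp High-Probability Rates via Discounted Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

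\begin{abstract}
We study the minimax regret of online learning with a feedback graph and switching costs. Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, and Koren (2026) showed that the expected regret is $\widetilde\Theta(\sqrt T)$ on strongly revealing graphs and $\widetilde\Theta(\gamma^{1/3}T^{2/3})$ on all other observable graphs, where $\gamma$ is the domination number. With $K$ actions, their bounds for the second class differ by a factor of order $\log T\log K$.

For every directed graph in that class, we determine up to universal constants the regret achievable with probability $1-\delta$, for $\delta\le1/\max\{K,100\}$. It is $\Theta((\gamma_\eps\log(1/\delta))^{1/3}T^{2/3})$ once $T\ge K^{o(1)}\gamma\log(1/\delta)$. Here $\gamma_\eps$ is a new \emph{discounted domination number}, whose discount $\eps$ decays like $1/\log^2T$. For expected regret, the gap shrinks to $(\log K)^{1/3}$. On strongly revealing graphs we obtain regret $O(\sqrt{T\log(1/\delta)\log K})$ at every horizon, and we show that this is optimal for transitive tournaments.
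\end{abstract}

\section{Introduction}

A learner who pays for every change of action must decide which information is worth moving for. Feedback graphs \cite{MS11,ACDK15} are a standard model for this question. In each of $T$ rounds the learner plays one of $K$ actions, suffers its loss, sees the losses of its out-neighbors in a known directed graph, and pays one unit if it has switched.

Cesa-Bianchi et al.\ \cite{source} found the exponent of the minimax expected regret for every graph. They call a graph \emph{strongly revealing} if, of any two actions, one observes the losses of both. For these graphs they prove a bound of $O(\sqrt{T\log K}\log^2(KT))$. For the other observable graphs, with domination number $\gamma\le T$, they place the regret between constant multiples of
\[
\max\Bigl\{1,\frac{\gamma}{\log^2K}\Bigr\}^{1/3}\frac{T^{2/3}}{\log T}
\qquad\text{and}\qquad(\gamma\log K)^{1/3}T^{2/3}.
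\]
Gan \cite{Gan} then proved that for bandits the rate is $K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)$ when $T\ge K$. So some of the logarithms are real, and a well-placed switch is more informative than a single observation. This leads to our question: \emph{on a general graph, which parameter gives the exact rate, and can that rate be guaranteed with high probability?}

\paragraph{Contributions.}
Take a set $A$ of at least two actions and cover it fractionally by out-neighborhoods. The neighborhood of a member of $A$ costs $\eps$, and any other neighborhood costs $1$. The \emph{discounted domination number} $\gamma_\eps$ is the cost of the cheapest cover, maximized over $A$. At $\eps=1$ it is the fractional domination number $\gamma^*\le\gamma$.

\begin{theorem}[Characterization]\label{thm:main}
Let $K\ge2$ and $0<\delta\le1/\max\{K,100\}$, and put
\begin{equation}\label{eq:param}
\lambda=\log(1/\delta),\qquad n=T/\lambda,\qquad \eps=1/\log^2(e+n/\gamma^*).
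\end{equation}
The smallest regret with switching costs that can be guaranteed with probability $1-\delta$ is
\begin{enumerate}[nosep]
\item $O(\sqrt{T\lambda\log K})$ if the graph is strongly revealing, with a matching lower bound for transitive tournaments when $n\ge K$;
\item $\Theta\bigl((\gamma_\eps\lambda)^{1/3}T^{2/3}\bigr)$ if the graph is observable but not strongly revealing and $n\ge\gamma^*e^{\sqrt{\log K}}$;
\item $\Theta(T)$ if the graph is not observable.
\end{enumerate}
All implied constants are universal.
\end{theorem}

The horizon condition in (ii) is mild: $e^{\sqrt{\log K}}=K^{o(1)}$, and the regret is nearly linear for $n\le\gamma^*$. The same proofs sharpen the bounds of \cite{source} on the minimax expected regret $\Reg^\star_T$.

\begin{corollary}[Expected regret]\label{cor:exp}
Strongly revealing graphs have $\Reg^\star_T=O(\sqrt T\log K)$ for all $T$. On every other observable graph, if $T\ge\gamma^*e^{\sqrt{\log K}}$ and $\eps=1/\log^2(e+T/\gamma^*)$, then
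\[
c\,\gamma_\eps^{1/3}T^{2/3}\le\Reg^\star_T\le C\,(\gamma_\eps\log K)^{1/3}T^{2/3}.
\]
\end{corollary}

Stars show why the domination number does not determine the rate. Let one action observe everything, so that $\gamma=1$, and let there be $K-1\ge2$ leaves. If the leaves observe nothing, then $\gamma_\eps=1$. If each leaf observes itself, then $\gamma_\eps=\min\{1,\eps(K-1)\}$, so the rate changes form when $\log^2n$ passes $K$. On all strongly observable graphs, $\gamma_\eps$ eventually has order $\eps\alpha$, where $\alpha$ is the independence number.

Three gaps remain. Part (i) is optimal over the class of graphs, but for an individual graph our bounds may differ by $\sqrt{\log K}$. Below the horizon threshold in (ii), they may differ by $(\log K)^{1/3}$. Corollary~\ref{cor:exp} also leaves a factor $(\log K)^{1/3}$.

\paragraph{Challenges and techniques.}
There are two ways to buy information, and their prices differ. A one-round visit can be made to any action. A long comparison around a switch is more accurate, but it must use actions that the learner would play anyway. We divide exploration between the two by a convex program, whose optimality conditions bound its value by $\gamma_\eps$. The lower bound charges the same two prices. On strongly revealing graphs, we remove the factors of $\log T$ by lowering the learning rates of actions that have fallen behind, and by paying for each scale of probability separately.

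\paragraph{Related work.}
The closest works are \cite{source} and \cite{Gan}. From \cite{source} we take the principle that each block pays for the second moment of its own estimate. We also take the use, in lower bounds, of sets whose members each observe at most one member. From \cite{Gan} we take two devices: comparisons that weight the rounds near a switch more heavily, and detours triggered by observed losses. We prove the variants that we need. The multiscale random walk is due to Dekel, Ding, Koren, and Peres \cite{DDKP}, and its sharp analysis for bandits, with restarts, is due to \cite{Gan}.

Earlier bounds for graphs with switching costs appear in \cite{RF19,AMM19}. With full information and switching costs, Altschuler and Talwar \cite{AT18} obtain regret $O(\sqrt{T\log K\log(1/\delta)})$ with high probability. For our range of $\delta$, part (i) extends that bound to all strongly revealing graphs. Without switching costs, high-probability bounds for graphs are given in \cite{Neu15,LTZZ}, and fractional domination is used in \cite{CHLZ}. Our weight update uses the implicit normalization and logarithmically biased estimates of Audibert and Bubeck \cite{AB10}, with action-dependent rates as in \cite{CLW}.

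\section{Technical overview}

Both algorithms keep a distribution $p$ fixed during a block of $h$ rounds and switch a bounded number of times in it. A block contains at most one test. Some tests produce loss estimates. The others are detours, which save an amount of loss proportional to the variance under $p$ of the loss sums on an interval. This saving cancels the part of the estimation variance caused by persistent differences between actions.

\paragraph{Strongly revealing graphs.}
We sort the actions into levels. Level $k$ has mass at most $2^{-k}$, and its actions are observed with constant probability by a distribution that the learner can afford to play for a $2^{-k}$ fraction of the time. Each level has its own interval length and its own detours. Learning rates decay geometrically beyond level $\log_2K$, so all levels together cost as much as $O(\log K)$ of them.

\paragraph{Other observable graphs.}
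A one-round visit estimates an average loss with variance $O(1)$. A comparison around a switch has variance $O(1/\log^2h)=O(\eps)$, apart from terms that detours pay for. The best mixture of the two gives block estimates with second moment $O(\gamma_\eps h^2)$. The regret is then $O(\lambda\gamma_\eps h^2+T/h)$, and we optimize over $h$.

\paragraph{Lower bounds.}
The dual of the covering problem puts weights on the candidates for the best action. After rounding, a switch between candidates gives information of order $1/\eps$ about candidates of total weight $O(\eps)$. A round at any other action gives information of order one about weight at most one. Both cost a constant, and the learner needs information proportional to $\lambda$ about each candidate.

\section{Setting and main result}

\subsection{Problem setting and notation}

Let $G$ be a directed graph on $[K]$, possibly with self-loops, with out- and in-neighborhoods $N^+(s)$ and $N^-(i)$. Losses $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed before play. Playing $I_t$ reveals $\ell_t(i)$ for $i\in N^+(I_t)$. With $N_T$ the number of switches, the realized regret is
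\[
\cR_T=\sum_t\ell_t(I_t)+N_T-\min_i\sum_t\ell_t(i).
\]
Let $\Reg^\star_T$ be the minimax value of $\E\cR_T$. Let $\Reg^\star_{T,\delta}$ be the infimum of the numbers $R$ such that some learner has $\Prb(\cR_T>R)\le\delta$ on every loss sequence. The learner knows $G$, $T$, and $\delta$.

The graph is \emph{observable} if every $N^-(i)$ is nonempty. It is \emph{strongly observable} if every action without a self-loop is observed by all other actions, and \emph{weakly observable} if it is observable but not strongly so. Put $d=\max_i|N^-(i)|$. Let $\mas$ be the largest size of an induced acyclic subgraph, ignoring self-loops.

For $z\ge0$ we write $z(A)=\sum_{i\in A}z_i$ and $|z|=z([K])$. For an interval $J$ we write $L_J=\sum_{t\in J}\ell_t$. The variance of $f_i$ under $i\sim\nu$ is $\Var_\nu(f)$. Vector inequalities are coordinatewise. The letters $c,C$ denote positive universal constants that may change between occurrences.

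\subsection{Discounted domination}

\begin{definition}
Let $G$ be observable, $0<\eps\le1$, and $|A|\ge2$. An \emph{$\eps$-packing on $A$} is a vector $z\ge0$ that vanishes outside $A$ and satisfies
\[
z(N^+(s))\le1\ \text{ for all }s\in[K],\qquad z(N^+(s))\le\eps\ \text{ for all }s\in A.
\]
The number $\gamma_\eps$ is the maximum of $|z|$ over all such $A$ and $z$.
\end{definition}

By linear programming duality, this agrees with the covering description in the introduction. In particular $\gamma_1=\gamma^*$, and there is $y^*\ge0$ with $|y^*|=\gamma^*$ and $y^*(N^-(i))\ge1$ for all $i$. Scaling a packing gives, for $\eps'\le\eps$,
\begin{equation}\label{eq:scale}
(\eps'/\eps)\gamma_\eps\le\gamma_{\eps'}\le\gamma_\eps,\qquad\text{and hence}\qquad\eps\le\eps\gamma^*\le\gamma_\eps\le\gamma^*.
\end{equation}

\begin{proposition}
If $G$ is weakly observable, then $\gamma_\eps\ge1$. If $G$ is strongly observable, then $\min\{1,\eps\alpha\}\le\gamma_\eps\le2\eps(\alpha+1)$.
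\end{proposition}
\begin{proof}
In the first case some action $i$ is observed neither by itself nor by some $j\ne i$. Put weight one on $i$ and take $A=\{i,j\}$.

In the second case, the lower bound follows by putting weight $\min\{\eps,1/\alpha\}$ on each member of a largest independent set, or from \eqref{eq:scale} if $\alpha=1$. For the upper bound, let $z$ be an $\eps$-packing on $A$. Any two members of $A$ together observe all loopless actions, so these have weight at most $2\eps$. The restriction $z'$ to the other actions satisfies $|z'|^2/\alpha\le2\sum_iz'_i\,z'(N^+(i))\le2\eps|z'|$, where the first step is the Motzkin--Straus inequality \cite{MS65}.
\end{proof}

\subsection{Main result}

\begin{restated}
Let $K\ge2$, $T\ge1$, and $0<\delta\le1/\max\{K,100\}$, with the notation \eqref{eq:param}.
\begin{enumerate}
\item If $G$ is strongly revealing, then
\[
c\min\Bigl\{T,\sqrt{T\lambda\log(e+\min\{\mas,n\})}\Bigr\}\le\Reg^\star_{T,\delta}\le C\min\Bigl\{T,\sqrt{T\lambda\log(e+\min\{K,n\})}\Bigr\}.
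\]
\item If $G$ is observable but not strongly revealing, then
\[
c\min\Bigl\{T,\Bigl(\frac{\gamma_\eps\lambda}{1+\eps\log d}\Bigr)^{1/3}T^{2/3}\Bigr\}\le\Reg^\star_{T,\delta}\le C\min\bigl\{T,(\gamma_\eps\lambda)^{1/3}T^{2/3}\bigr\}.
\]
\item If $G$ is not observable, then $T/4\le\Reg^\star_{T,\delta}\le T$.
\end{enumerate}
\end{restated}

The bounds in (i) match at every horizon when $\mas=K^{\Omega(1)}$. Those in (ii) match when $n\ge\gamma^*e^{\sqrt{\log d}}$, and at every horizon when the in-degrees are bounded.

\section{Learning in blocks}

\subsection{Reduction to a single block}

Split time into blocks of length $h$, padding the last one with zero losses. The \emph{cost} of a block is its incurred loss, plus its internal switches, plus one. A \emph{block procedure} receives a positive distribution $p$, plays a block with loss sum $L$, and returns a vector $Z$. Put
\[
\theta_i=\min\{1,(Kp_i)^{1/4}\},\qquad X=\text{cost}-\ip pL,\qquad V=X^2+\ip pZ^2+\sum_ip_i\theta_iZ_i^2.
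\]
We call the procedure \emph{$(\eta,B)$-admissible} if, for every $p$ and every loss block,
\begin{enumerate}[label=(A\arabic*),nosep]
\item $\E Z=\rho\one-L$ for some scalar $\rho$;
\item $\eta\theta_i|Z_i|\le1/2$ for all $i$, and $\eta^2V\le1/16$, almost surely;
\item $\E[X+4\eta V]\le B$.
\end{enumerate}

\begin{proposition}\label{prop:master}
Given an $(\eta,B)$-admissible procedure and $\lambda\ge\max\{2,\log K\}$, there is a learner whose regret is at most $B\lceil T/h\rceil+C\lambda/\eta$, both in expectation and with probability at least $1-e^{-\lambda}$.
\end{proposition}

The weight update and its analysis are in Appendix~\ref{app:master}.

\subsection{Tests and detours}

Both of our procedures select at most one \emph{test} at random. The test prescribes the actions on some rounds. On the other rounds the learner plays a \emph{base action} $I^\circ$, drawn independently of the test.

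A \emph{short} test occupies at most two rounds. A \emph{long} test occupies an interval $J$ and has a baseline distribution $\nu_t$ for each $t\in J$. Its \emph{excess} is its loss minus $\sum_{t\in J}\ip{\nu_t}{\ell_t}$. We will arrange that the vector
\[
q=\E[\one\{\text{a long test covers }t\}\,\nu_t]
\]
does not depend on $t$ and satisfies $q\le p/2$. We then draw $I^\circ$ from $p^\circ=(p-q)/(1-|q|)\le2p$. No block will have more than five internal switches. Since $q+(1-|q|)p^\circ=p$, it follows that
\begin{equation}\label{eq:template}
\E X\le8+\E[\text{excess of the long test, if there is one}].
\end{equation}

The following long test is a variant of the detour of \cite{Gan}. It works in every observable graph, and a random cut makes its saving control its own variance. A \emph{detour with baseline $\nu$} on an interval $J$, relabeled $\{1,\dots,g\}$, draws $i,j\sim\nu$ and uniform $u,v\in J$, all independently. Let $u^+=v$ if $u\le v$, and $u^+=g$ otherwise. In round $u$ the detour plays an observer of $i$. With probability $\ell_u(i)$ it then plays $j$ on $(u,u^+]$. In all other rounds it plays $i$.

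\begin{lemma}[Detours]\label{lem:detour}
Let $W=\E_v[\Var_\nu(L_{[1,v]})+\Var_\nu(L_{(v,g]})]$. Then $\Var_\nu(L_J)\le2W$. The excess of the detour has mean at most $2-W/(2g)$ and second moment at most $30W+3$.
\end{lemma}

The next lemma is a form of the weighted comparison of \cite{Gan}, with the kernel of the discrete Hilbert transform.

\begin{lemma}[Comparison around a switch]\label{lem:hilbert}
Let $r\ge2$, let $f,f':\mathbb Z_{2r}\to[0,1]$, and let $u$ be uniform in $\mathbb Z_{2r}$. Put
\[
D=\frac1\Theta\sum_{j=1}^r\frac{f_{u+j}-f'_{u+1-j}}{2j-1},\qquad\Theta=\sum_{j=1}^r\frac1{2j-1}.
\]
Then $|D|\le1$, $\E D=\E[f_u-f'_u]$, and $\E D^2\le C/\log^2r+2\E(f_u-f'_u)^2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tests}.

\section{Strongly revealing graphs}

\begin{theorem}\label{thm:sr}
Let $G$ be strongly revealing, $\lambda\ge\max\{2,\log K\}$, and $n=T/\lambda$. Some learner has regret at most $C\sqrt{T\lambda\log(e+\min\{K,n\})}$, both in expectation and with probability at least $1-e^{-\lambda}$.
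\end{theorem}

\subsection{The algorithm}

Orient each pair of distinct actions as $s\succ j$, where $s$ observes both. Write $s\succeq j$ if $s\succ j$ or $s=j$. The block length is $h=2^H$ with $H\ge1$.

\paragraph{Levels.}
Each pair has an orientation, so every $w\ge0$ satisfies
\begin{equation}\label{eq:half}
\sum_{s,i}w_sw_i\one\{s\succeq i\}\ge|w|^2/2.
\end{equation}
Thus every nonempty set $U$ contains an $i$ with $p\{s\in U:s\succeq i\}\ge p(U)/2$. Starting from $U=[K]$, give such an action the label $|U|$, remove it, and repeat. With $m_i=p_1+\dots+p_i$, we obtain $p\{s\le i:s\succeq i\}\ge m_i/2$. Identify $i$ with the interval $(m_{i-1},m_i]$.

For $0\le k<H$, let $U_k=\{i:2^{-k-1}<m_i\le2^{-k}\}$, and let $\omega_k$ be the law of the action containing a uniform point of $(2^{-k-3},2^{-k}]$. Let $U_H=\{i:m_i\le2^{-H}\}$. By \eqref{eq:half} and the minimax theorem, there is a distribution $\omega_H$ with $\omega_H\{s:s\succeq i\}\ge1/2$ for all $i$ (compare \cite{FR92}). Put $\nu_k=(\omega_k+p)/2$.

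\begin{lemma}\label{lem:levels}
For $k\le H$ and $i\in U_k$, we have $p(U_k)\le2^{-k}$ and $\omega_k\{s:s\succeq i\}\ge1/7$. If $k<H$, then also $p_i\le2^{1-k}\omega_k(i)$. Moreover, $\sum_{k<H}2^{-k}\nu_k\le3p$.
\end{lemma}
\begin{proof}
The intervals of $U_k$ lie in $(0,2^{-k}]$, which gives the first bound. Let $k<H$. The actions $s\le i$ with $s\succeq i$ occupy length at least $2^{-k-2}$ in $(0,2^{-k}]$. They therefore occupy at least $2^{-k-3}$ of the sampling interval, whose length is $7\cdot2^{-k-3}$. Action $i$ itself occupies $\min\{p_i,m_i-2^{-k-3}\}\ge3p_i/4$ of it. Finally, each point lies in at most three sampling intervals, so $\sum_{k<H}2^{-k}\omega_k\le4p$.
\end{proof}

\paragraph{Tests.}
Set
\[
a_k=\min\{1,(K2^{-k})^{1/4}\},\qquad A=\sum_{k=0}^Ha_k,\qquad\pi_k=\frac{a_k/A+2^{-k}}{24}.
\]
Then $a_k\ge2^{-k}$, $\theta_i\le a_k$ on $U_k$, and $1\le A\le C\min\{H,\log K\}$. Let $g_H=1$. For $k<H$, choose a power of two $g_k\in[1,h]$ with
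\begin{equation}\label{eq:gk}
2^{-k}h\le24\pi_kg_k\le2^{1-k}h.
\end{equation}
This is possible because $2^{-k}\le24\pi_k\le2$. A test at level $k$ uses a uniformly random interval $J$ from the partition of the block into intervals of length $g_k$.

For each $k\le H$, with probability $\pi_k$ we run a \emph{hold}, which draws $s\sim\nu_k$ and plays it throughout $J$. For each $k<H$, with probability $\pi_k$ we run a detour on $J$. These probabilities total at most $1/4$. The test at level $H$ is short. The others are long, with baseline $\nu_k$. By \eqref{eq:gk} and Lemma~\ref{lem:levels}, $q=\sum_{k<H}2\pi_k(g_k/h)\nu_k\le p/2$.

\paragraph{Estimates.}
For $i\in U_k$, let $\mu^i\le7\omega_k$ be $\omega_k$ conditioned on $\{s:s\succeq i\}$. For $s\succ j$, put
\[
w^i_{sj}=\mu^i_s\one\{j=i\}+p_s\mu^i_j-\mu^i_sp_j.
\]
For every vector $f$ and every action $s$,
\begin{gather}
\sum_{s'\succ j}w^i_{s'j}(f_{s'}-f_j)=(\ip{\mu^i}f-f_i)+(\ip pf-\ip{\mu^i}f)=\ip pf-f_i,\label{eq:ident}\\
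\sum_{j:s\succ j}|w^i_{sj}|\le2\mu^i_s+p_s\le28\nu_k(s).\label{eq:row}
\end{gather}
After a hold of $s$ on $J$ at level $k$, we return
\[
Z_i=\frac{h}{\pi_kg_k\nu_k(s)}\sum_{j:s\succ j}w^i_{sj}\bigl(L_J(s)-L_J(j)\bigr)\qquad(i\in U_k).
\]
Every difference in this sum was observed. The other coordinates are zero, and $Z=0$ if there was no hold.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:sr}]
We show that the procedure is $(c/(Ah),C)$-admissible. Condition (A1) follows from \eqref{eq:ident}.

\emph{Bounds on every path.} After a hold at level $k$, \eqref{eq:row} gives $|Z_i|\le28h/\pi_k$, so $a_k|Z_i|\le CAh$. Since $p(U_k)\le2^{-k}\le a_k$, both $\ip pZ^2$ and $\sum_ip_i\theta_iZ_i^2$ are at most
\[
Q_k:=a_k\sum_{i\in U_k}p_iZ_i^2\le(CAh)^2.
\]
Also $|X|\le h+6$. So (A2) holds for $\eta=c/(Ah)$ with $c$ small.

\emph{The saving.} Let $W_k$ be the quantity $W$ of Lemma~\ref{lem:detour} for $\nu_k$, averaged over the intervals of level $k$. Put $\Gamma=\sum_{k<H}\pi_kW_k/g_k$. Long holds have mean excess zero, so \eqref{eq:template} gives $\E X\le C-\Gamma/2$.

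\emph{The estimates.} Fix $k<H$, $i\in U_k$, and $J$, and let $f=L_J-\ip{\nu_k}{L_J}\one$. By Cauchy--Schwarz and \eqref{eq:row},
\[
\sum_s\frac1{\nu_k(s)}\Bigl(\sum_{j:s\succ j}w^i_{sj}(f_s-f_j)\Bigr)^2
\le28\Bigl(\sum_s\mu^i_s(f_s-f_i)^2+\sum_{s,j}p_s\mu^i_j(f_s-f_j)^2\Bigr).
\]
Since $\mu^i\le14\nu_k$ and $p\le2\nu_k$, this is at most $C(f_i^2+\Var_{\nu_k}(f))$. By Lemma~\ref{lem:levels}, its $p$-weighted sum over $U_k$ is at most $C2^{-k}\Var_{\nu_k}(L_J)$. Using $a_k\le24A\pi_k$ and \eqref{eq:gk}, we get
\[
\E Q_k\le C\frac{a_k2^{-k}h^2}{\pi_kg_k^2}W_k\le CAh\,\frac{\pi_kW_k}{g_k}.
\]
At the last level, $\E Q_H\le\pi_Ha_H2^{-H}(28h/\pi_H)^2\le CAh$.

\emph{The cost.} Up to an additive error of at most $8$, $X$ equals $L(I^\circ)-\ip pL$, plus, if a long test at level $k$ occurs, its excess and the term $\ip{\nu_k}{L_J}-L_J(I^\circ)$. Lemma~\ref{lem:detour} and $p^\circ\le2p\le4\nu_k$ give
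\[
\E X^2\le C\Bigl(1+\Var_p(L)+\sum_{k<H}\pi_kW_k\Bigr)\le C(1+h\Gamma).
\]
The last step uses $\pi_0\ge1/24$ and $\Var_p(L)\le16W_0$, which holds because $g_0\ge h/2$.

Altogether $\E V\le CAh(1+\Gamma)$, which proves (A3) for small $c$. Let $m=\log(e+\min\{K,n\})$. If $n<4m$, a fixed action has regret at most $T\le2\sqrt{T\lambda m}$. Otherwise let $h$ be the largest power of two not exceeding $\sqrt{n/m}$. Then $A\le Cm$, and Proposition~\ref{prop:master} gives regret at most $C(T/h+\lambda mh)\le C\sqrt{T\lambda m}$.
\end{proof}

\section{The remaining graphs and the lower bounds}

\subsection{Observable graphs: exploration at two prices}

\begin{theorem}\label{thm:obs}
Let $G$ be observable, $\lambda\ge\max\{2,\log K\}$, $n=T/\lambda$, and $\eps=1/\log^2(e+n/\gamma^*)$. Some learner has regret at most $C(\gamma_\eps\lambda)^{1/3}T^{2/3}$, both in expectation and with probability at least $1-e^{-\lambda}$.
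\end{theorem}

Write $\tau=\gamma_\eps$. The next lemma chooses intensities $y$ for one-round visits and $y'$ for comparisons. It also chooses a reference action $i_0$ and an observer $s_0$ of it.

\begin{lemma}[Exploration plan]\label{lem:plan}
For every positive distribution $p$ there are $y,y'\ge0$, a random edge $(s_0,i_0)$, and a set $U$ such that, with $Y_i=(y+y')(N^-(i))$:
\begin{enumerate}
\item $Y_i\ge\eps$ for all $i$, $|y|\le3\tau$, $\eps|y'|\le2\tau$, and $y'\le\tau\eps^{-3}p$.
\item $\sum_{i\in U}p_i/Y_i\le2$. Either $U=[K]$, or $i_0$ is deterministic and $U=[K]\setminus\{i_0\}$.
\item If $y'\ne0$, then $s_0\sim y'/|y'|$, and $\Prb(i_0=j)\sum_ip_i\,y'(N^-(i))/Y_i^2\le\eps^{-2}p_j$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
If some action has mass at least $1-\eps$, take it as $i_0$, with any observer $s_0$. Then $U=[K]\setminus\{i_0\}$, $y=\eps y^*$, and $y'=0$ satisfy the claims, by \eqref{eq:scale}.

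Assume now that $\max_ip_i<1-\eps$, and take $U=[K]$. Minimize the convex function
\[
\tau\sum_i\frac{p_i}{\widetilde Y_i}+|\widetilde y|+\eps|y'|,\qquad\text{where }\widetilde Y_i=\eps+(\widetilde y+y')(N^-(i)),
\]
over $\widetilde y\ge0$ and $0\le y'\le\tau\eps^{-3}p$. A minimizer exists by coercivity. Put $z_i=\tau p_i/\widetilde Y_i^2$, and let $A=\{s:y'_s<\tau\eps^{-3}p_s\}$. The first-order conditions are
\begin{align*}
&z(N^+(s))\le1\text{ for all }s,\text{ with equality if }\widetilde y_s>0;\\
&z(N^+(s))\le\eps\text{ if }s\in A;\qquad z(N^+(s))\ge\eps\text{ if }y'_s>0.
\end{align*}
They imply $|z|\le\gamma^*\le\tau/\eps$ and $F:=\sum_iz_i\widetilde Y_i\ge|\widetilde y|+\eps|y'|$. For every set $S$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_{i\in S}z_i\widetilde Y_i=\sum_{i\in S}\sqrt{\tau p_iz_i}\le\sqrt{\tau\,p(S)\,z(S)}.
\end{equation}
With $S=[K]$ we get $F\le\tau/\eps$. Since $F\ge\eps|y'|\ge\tau\eps^{-2}p(A^c)$, we have $p(A^c)\le\eps$. In particular $|A|\ge2$. The restriction of $z$ to $A$ is therefore an $\eps$-packing, and $z(A)\le\tau$. Applying \eqref{eq:cs} to $A$ and $A^c$ separately now gives $F\le2\tau$.

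Set $y=\widetilde y+\eps y^*$. Then $Y_i\ge\widetilde Y_i$. Since $F=\tau\sum_ip_i/\widetilde Y_i$, claims (i) and (ii) follow.

If $y'=0$, choose any edge. Otherwise draw $s_0\sim y'/|y'|$, and draw $i_0\in N^+(s_0)$ with probability proportional to $z$. The first-order conditions give
\[
\Prb(i_0=j)\le\frac{z_j\widetilde Y_j}{\eps|y'|}\le\frac{\tau p_j}{\eps^2|y'|},\qquad
\sum_i\frac{p_i\,y'(N^-(i))}{Y_i^2}\le\frac1\tau\sum_sy'_s\,z(N^+(s))\le\frac{|y'|}\tau.
\]
The product of these two bounds is (iii).
\end{proof}

\paragraph{The block procedure.}
Let $r=\lfloor(n/\tau)^{1/9}\rfloor$ and $h=2r^3$. A block consists of $r$ \emph{windows}, each made of $2r$ \emph{cells} of $r$ rounds. Draw $(s_0,i_0)$ as in Lemma~\ref{lem:plan}. Independently, select at most one of the following tests, whose probabilities total at most $3/4$.
\begin{itemize}
\item \emph{A visit to $s$} (short), with probability $y_s/\kappa$, where $\kappa=12\tau$. Draw a uniform ordered pair of distinct rounds $u,u'$. Play $s$ at $u$ and $s_0$ at $u'$. For $i\in N^+(s)$, put $D_i=\ell_u(i)-\ell_{u'}(i_0)$.
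\item \emph{A comparison at $s$} (long), with probability $y'_s/\kappa$, where now $\kappa=8\tau/\eps$. Draw a uniform window, index its cells by $\mathbb Z_{2r}$, and draw a uniform index $u$. Play $s$ on cells $u+1,\dots,u+r$ and $s_0$ on the other $r$ cells. For $i\in N^+(s)$, let $D_i$ be the statistic of Lemma~\ref{lem:hilbert}, where $f$ and $f'$ are the cell averages of the losses of $i$ and $i_0$. The baseline in each round is the played action, so the excess is zero.
\item \emph{A detour} with baseline $p$ on a uniform cell, with probability $1/4$.
\end{itemize}
After a visit or comparison, return $Z_i=-\kappa hD_i/Y_i$ for $i\in N^+(s)\cap U$, with the value of $\kappa$ for that test. This uses only observed losses. All other outputs are zero.

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Fix a large universal constant $r_0$. If $r<r_0$, then $T\le r_0^3(\tau\lambda)^{1/3}T^{2/3}$, and a fixed action suffices. Assume $r\ge r_0$. Since $\tau\le\gamma^*$,
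\begin{equation}\label{eq:logr}
1/\eps\le\log^2(e+n/\tau)\le C\log^2r.
\end{equation}
The constants below do not depend on $r_0$. We show admissibility with $\eta=1/(\tau h^2)$.

Given that a comparison occurs, both $s$ and $s_0$ have law $y'/|y'|$. Therefore
\[
q=\frac{\eps y'}{8\tau r}+\frac p{8r^2}\le\Bigl(\frac1{8\eps^2r}+\frac1{8r^2}\Bigr)p\le\frac p2.
\]
In both estimation tests, $hD_i$ has mean $L(i)-\E L(i_0)$. So (A1) holds on $U$ with $\rho=\E L(i_0)$, and it holds outside $U$ by Lemma~\ref{lem:plan}(ii). Next, $\eta|Z_i|\le12/(\eps^2h)$ and $\eta|X|\le C/(\eps h)$. By \eqref{eq:logr}, these give (A2).

For (A3), let $\sigma_i^2$ be the average over all cells $J$ of $(L_J(i)-\ip p{L_J})^2/r^2$, and put $\sigma^2=\sum_ip_i\sigma_i^2$. By \eqref{eq:template} and Lemma~\ref{lem:detour},
\[
\E X\le C-r\sigma^2/16.
\]
In a comparison, Lemma~\ref{lem:hilbert} and \eqref{eq:logr} give $\E D_i^2\le C\eps+4\sigma_i^2+4\E\sigma_{i_0}^2$. Hence, for $i\in U$,
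\[
\E Z_i^2\le C\tau h^2\Bigl(\frac1{Y_i}+\frac{\sigma_i^2}{\eps Y_i}+\frac{y'(N^-(i))}{\eps Y_i^2}\,\E\sigma_{i_0}^2\Bigr).
\]
Sum with weights $p_i$, and apply parts (ii), (i), and (iii) of Lemma~\ref{lem:plan} to the three terms in turn. This yields $\eta\sum_ip_i\E Z_i^2\le C(1+\eps^{-3}\sigma^2)$.

Finally, $X$ differs from $L(I^\circ)-\ip pL$ by at most $2r^2+6$, and $\Var_p(L)\le h^2\sigma^2$ by convexity. So $\eta\E X^2\le C(\sigma^2+r^{-2})/\eps$. Since $V\le X^2+2\sum_ip_iZ_i^2$, we conclude from \eqref{eq:logr} that
\[
\E[X+4\eta V]\le C+\bigl(C\eps^{-3}-r/16\bigr)\sigma^2\le C
\]
when $r_0$ is large. Proposition~\ref{prop:master} bounds the regret by $C(1+T/h+\lambda\tau h^2)$. This is at most $C(\tau\lambda)^{1/3}T^{2/3}$, because $h$ has order $(n/\tau)^{1/3}$ and $\tau\ge\log^{-2}(e+T)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

Throughout this subsection, $\lambda=\log(1/\delta)\ge\log100$ and $n=T/\lambda$. The four statements below are proved in Appendix~\ref{app:lower}.

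An \emph{environment} draws mean vectors $\mu_1,\dots,\mu_T$ before play, and then draws conditionally independent Bernoulli losses with these means. We require that one fixed action $a$ always has the smallest mean. The \emph{pseudo-regret} is $\overline\cR=N_T+\sum_t(\mu_t(I_t)-\mu_t(a))\ge0$. A learner is \emph{$R$-safe} if $\Prb(\overline\cR>R)\le2\delta$ in every environment.

Safety covers both kinds of guarantee. A learner with $\Prb(\cR_T>R)\le\delta$ on all sequences is $(R+\sqrt{2T\lambda})$-safe, by the Azuma--Hoeffding inequality. A learner with $\E\cR_T\le R$ on all sequences is $50R$-safe for $\delta=1/100$, by Markov's inequality.

\begin{lemma}\label{lem:base}
Every graph satisfies $\Reg^\star_{T,\delta}\ge c\min\{T,\sqrt{T\lambda}\}$.
\end{lemma}

\begin{proposition}\label{prop:acyclic}
If $M=\min\{\mas-1,\lfloor\sqrt n\rfloor\}\ge2$, then every $R$-safe learner has $R>\frac1{72}\sqrt{T\lambda\log M}$.
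\end{proposition}

Call a set $S$ with $|S|\ge2$ \emph{concealed} if each of its members observes at most one member of $S$. A graph fails to be strongly revealing exactly when it has a concealed pair.

\begin{proposition}\label{prop:concealed}
Let $z$ be an $\eps$-packing on a concealed set. Let $0<x\le1$ satisfy $x^3\le|z|/n$ and $\eps\log^2(e/x)\le C_1$. Then every $R$-safe learner has $R+1\ge c_1xT$, where $c_1>0$ depends only on $C_1$.
\end{proposition}

\begin{lemma}[Rounding]\label{lem:round}
Let $G$ be observable but not strongly revealing, and let $0<\eps\le1/(1+\log d)$. Some concealed set carries an $\eps$-packing of mass at least $\gamma_\eps/48$.
\end{lemma}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorems~\ref{thm:sr} and~\ref{thm:obs}, and from the bound $T$ for a fixed action.

If $n<1$, Lemma~\ref{lem:base} gives the lower bounds in (i) and (ii). If $n\ge1$, it gives $1+\sqrt{2T\lambda}\le C\Reg^\star_{T,\delta}$. So some learner is $R$-safe with $R+1\le C\Reg^\star_{T,\delta}$. Part (i) now follows from Proposition~\ref{prop:acyclic} when $M\ge2$, and from Lemma~\ref{lem:base} otherwise.

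For (ii), apply Lemma~\ref{lem:round} with $\eps'=\eps/(1+\eps\log d)$. By \eqref{eq:scale}, the resulting packing satisfies
\[
48|z|\ge\frac{\gamma_\eps}{1+\eps\log d}\ge\eps'\gamma^*.
\]
Take $x=\min\{1,(|z|/n)^{1/3}\}$. Then $\log(e/x)\le1+\frac13\log\bigl(48(e+n/\gamma^*)/\eps'\bigr)\le C/\sqrt{\eps'}$. Proposition~\ref{prop:concealed} therefore applies with a universal $C_1$, and it gives the stated bound.

For (iii) we use the two sequences of \cite{source}. An unobserved action has constant loss $0$ in one and $1$ in the other, and all other actions have loss $1/2$. The feedback is the same under both, and on every path the two regrets sum to at least $T/2$. So one of them is at least $T/4$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For the upper bounds, use Theorems~\ref{thm:sr} and~\ref{thm:obs} with $\lambda=\max\{2,\log K\}$. For the lower bound, repeat the argument for (ii) with $\delta=1/100$, using the safety that follows from Markov's inequality. The additive one is absorbed by $\Reg^\star_T\ge1/2$, which a single round forces.

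When $T\ge\gamma^*e^{\sqrt{\log K}}$, both choices of $\lambda$ are at most $5+\log^2(T/\gamma^*)$. Their discounts are then within constant factors of the $\eps$ in the statement, and by \eqref{eq:scale} so are the discounted domination numbers. Finally, $\eps\log d\le1$ and $\gamma_\eps\le T$.
\end{proof}

\subsection*{AI methodology}
An AI system developed and wrote this paper. The proofs have not been formally verified.

\appendix

\section{Proof of the reduction to a single block}\label{app:master}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
\emph{The update.} Put $R=\lambda/\eta$. Each action has a score $x_i$, initially zero, with running minimum $\underline x_i\le0$. Let $u_i=1-\underline x_i/R\ge1$ and $\eta_i=\eta/\sqrt{u_i}$, and define
\[
f_i(x)=\begin{cases}K^{-1}(1-x/R)^{-2},&x\le\underline x_i,\\ K^{-1}u_i^{-2}\exp\bigl(\eta_i(x-\underline x_i)\bigr),&x\ge\underline x_i.\end{cases}
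\]
This is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$. Since $\lambda\ge2$, the function $\log f_i$ is $\eta_i$-Lipschitz.

The learner calls the procedure with $p_i=f_i(x_i)$, which is uniform at the start. From $p_i\ge K^{-1}u_i^{-2}$ we get $\eta_i\le\eta\theta_i$, and so $\eta_i|Z_i|\le1/2$. After the block, let
\[
\widehat Z_i=-\eta_i^{-1}\log(1-\eta_iZ_i),
\]
and let $\zeta$ be the unique number with $\sum_if_i(x_i+\widehat Z_i-\zeta)=1$. Replace $x_i$ by $x_i+\widehat Z_i-\zeta$, and then update $\underline x_i$. This last step leaves $f_i$ unchanged on $(-\infty,x_i]$, so the new $p$ is a distribution.

\emph{A potential.} The nonnegative potential $\Phi=\sum_i\int_{-\infty}^{x_i}f_i$ starts at $R$. Let $\Phi'$ be its value after an update. Convexity, followed by the Lipschitz property, gives
\[
\Phi'+\zeta\le\sum_i\int_{-\infty}^{x_i+\widehat Z_i}f_i\le\Phi+\sum_i\frac{p_i}{\eta_i}\bigl(e^{\eta_i\widehat Z_i}-1\bigr)=\Phi+\sum_i\frac{p_iZ_i}{1-\eta_iZ_i}.
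\]
The last sum is at most $\ip pZ+2\eta Q$, where $Q=\sum_ip_i\theta_iZ_i^2$.

Let $a$ be a best action, which is fixed before play. For each block define
\[
\xi=X+\ip pZ-\E\ip pZ+2\eta Q,\qquad\psi=\rho-L(a)-\widehat Z_a,
\]
where expectations within a block are conditional on the past. The final score of $a$ is $x_a=\sum_b(\widehat Z_{b,a}-\zeta_b)$. Summing the potential inequality over the blocks $b$ and using (A1) gives
\begin{equation}\label{eq:decomp}
\cR_T\le R+\sum_b\xi_b+\sum_b\psi_b+x_a.
\end{equation}

\emph{The first sum.} Fix $y\ge0$. By (A2), $\eta\xi\le1$ and $8\eta^2Q^2\le Q/2$. Hence $\E\xi^2\le4\E X^2+4\E\ip pZ^2+\E Q/2$, and (A3) gives $\E[\xi+\eta\xi^2]\le B$. It follows that $\E e^{\eta\xi}\le e^{\eta B}$. By Markov's inequality, $\sum_b\xi_b\le B\lceil T/h\rceil+y/\eta$ with probability at least $1-e^{-y}$.

\emph{The second sum.} Write $\Delta=\rho-L(a)$. By (A1), $\E e^{\eta_a\psi}=e^{\eta_a\Delta}(1-\eta_a\Delta)\le1$. By Jensen's inequality, the bound $1$ also holds at every smaller positive rate. So with probability at least $1-e^{-y}$, simultaneously for all integers $j\ge0$,
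\[
\sum_b\one\{\eta_{b,a}\ge2^{-j}\eta\}\,\psi_b\le2^j(y+j+1)/\eta.
\]
Let $u$ be the final value of $u_a$. The rates never increase, so $j=\lceil\log_2\sqrt u\rceil$ includes every block. This gives $\eta\sum_b\psi_b\le2\sqrt u\,(y+2+\log u)$.

\emph{The final score.} The bound $p_a\le1$ gives $\eta x_a\le-\lambda(u-1)+\sqrt u\,(\log K+2\log u)$. Therefore
\[
\eta\Bigl(\sum_b\psi_b+x_a\Bigr)\le\lambda\Bigl(1+\sqrt u\,(3+2\log u)-\frac u2\Bigr)+\Bigl(2y\sqrt u-\frac{\lambda u}2\Bigr)\le C\lambda+\frac{2y^2}\lambda.
\]
By \eqref{eq:decomp}, $\cR_T\le B\lceil T/h\rceil+C(\lambda+y^2/\lambda)/\eta$ with probability at least $1-2e^{-y}$. Taking $y=\lambda+\log2$ proves the high-probability bound. Integrating the tail proves the bound in expectation.
\end{proof}

\section{Proofs for the tests}\label{app:tests}

\begin{proof}[Proof of Lemma~\ref{lem:detour}]
The first claim follows from $\Var_\nu(f+f')\le2\Var_\nu(f)+2\Var_\nu(f')$. Let $\beta$ indicate that the detour moves to $j$. Up to an error of at most one, from round $u$, the excess equals
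\[
L_J(i)-\ip\nu{L_J}+\beta\bigl(L_{(u,u^+]}(j)-L_{(u,u^+]}(i)\bigr).
\]
Given $u$ and $v$, this has mean $-\operatorname{Cov}_\nu(\ell_u,L_{(u,u^+]})$. For each of the two pieces $P=[1,v]$ and $P=(v,g]$,
\[
\sum_{u\in P}\operatorname{Cov}_\nu(\ell_u,L_{(u,u^+]})=\frac12\Var_\nu(L_P)-\frac12\sum_{t\in P}\Var_\nu(\ell_t).
\]
Since $\Var_\nu(\ell_t)\le1/4$, the mean excess is at most $9/8-W/(2g)$.

For the second moment, we have
\[
\Var_\nu(L_{(u,u^+]})\le2\Var_\nu(L_{[1,v]})+2\Var_\nu(L_{[1,u]})+\Var_\nu(L_{(u,g]}).
\]
The right side has mean at most $4W$. So the second moment of the excess is at most $3(2W+8W+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hilbert}]
The statistic is a convex combination of differences with uniform indices, which gives the first two claims. Write $\Theta D=D'+D''$, where
\[
D'=\sum_{j=1}^r\frac{f_{u+j}-f_{u+1-j}}{2j-1},\qquad D''=\sum_{j=1}^r\frac{(f-f')_{u+1-j}}{2j-1}.
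\]
Jensen's inequality gives $\E(D''/\Theta)^2\le\E(f_u-f'_u)^2$.

The term $D'$ is a cyclic convolution of $f$. At frequency $2\phi$, with $|\phi|\le\pi/2$, its multiplier has modulus $2\bigl|\sum_j\sin((2j-1)\phi)/(2j-1)\bigr|$. We may take $\phi>0$. The terms with $j\le1/\phi$ contribute at most one to the sum. Any sum of consecutive numerators has absolute value at most $1/\sin\phi\le\pi/(2\phi)$. By Abel summation, the other terms therefore contribute at most $\pi/2$. So the multiplier is at most $6$, and Parseval's identity gives $\E D'^2\le36$. Finally, $\Theta\ge\frac12\log r$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

We use two standard facts. First, Bernoulli laws with means $x,x'\in[1/4,3/4]$ have relative entropy at most $\frac{16}3(x-x')^2$. Second, if an event has probability at least $1/2$ under $P$ and at most $2\delta$ under $P'$, then data processing gives
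\begin{equation}\label{eq:test}
\KL(P\|P')\ge\tfrac12\log\frac1{2\delta}-\log2\ge\lambda/4.
\end{equation}
The \emph{record} of a game consists of the learner's random seed, its actions, and its observations.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $k=\min\{T,\lfloor\lambda/3\rfloor\}$ and $g=\lfloor T/k\rfloor$. In each of the first $kg$ rounds, give action $1$ an independent fair bit as its loss, and give all other actions the complementary bit. Later losses are zero. The best action loses at most $kg/2$, while the learner's losses in these rounds are independent fair bits.

By symmetry and the Paley--Zygmund inequality, a sum of $g$ fair bits exceeds $g/2$ by at least $\sqrt g/4$ with probability at least $3/32>e^{-3}$. So the regret is at least $k\sqrt g/4$ with probability greater than $e^{-3k}\ge\delta$. The same then holds for some fixed loss sequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acyclic}]
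Choose $v_1,\dots,v_{M+1}$ such that $v_j$ does not observe $v_i$ when $i<j$. Put
\[
\vartheta=\frac M{6\sqrt{n\log M}}\le\frac14,\qquad R_0=\frac1{72}\sqrt{T\lambda\log M},
\]
and suppose that the learner is $R_0$-safe. Use $M$ epochs of length $g=\lfloor T/M\rfloor\ge T/(2M)$, after which all means are $1/2$.

In epoch $k$ of the reference environment, $v_i$ has mean $1/2+\vartheta/(i-k+1)$ for $k\le i\le M$. Action $v_{M+1}$ has mean $1/2$, and all other actions have mean $1$. For $M/2\le i\le M$, environment $i$ changes the mean of $v_i$ to $1/2-\vartheta/(i-k+1)$ in the epochs $k\le i$. After epoch $i$ it makes all means $1/2$.

Let $\Delta_t$ be the reference mean of $I_t$ minus $1/2$. Stop the record just before the running sum of the $\Delta_t$ would exceed $R_0$. Let $E_i$ be the event that this has not happened by the end of epoch $i$. By safety, its reference probability is at least $1/2$. On $E_i$, the pseudo-regret in environment $i$ is at least
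\[
\vartheta g\sum_{j\le i}\frac1j-R_0\ge\frac{\vartheta T\log M}{4M}-R_0=2R_0.
\]
So $E_i$ has probability at most $2\delta$ there. Let $\KL_i$ be the relative entropy of the stopped record up to the end of epoch $i$, from the reference environment to environment $i$. By \eqref{eq:test}, $\sum_i\KL_i\ge M\lambda/8$.

We now bound this sum by the chain rule. A round of epoch $k$ at $v_j$, with $k\le j\le M$, contributes at most
\[
22\vartheta^2\sum_{i\ge j}(i-k+1)^{-2}\le44\vartheta\Delta_t.
\]
A round at $v_{M+1}$ contributes nothing. Any other round contributes at most $44\vartheta^2\le44\vartheta\Delta_t$. Thus $\sum_i\KL_i\le44\vartheta R_0=44M\lambda/432<M\lambda/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concealed}]
We may assume $xT\ge1$. Let $S$ be the concealed set. Let $u\in S$ have the smallest weight, so that $z(S\setminus\{u\})\ge|z|/2$. Put $\vartheta=c_0x$, where $c_0\le1/32$ is chosen below. Suppose that the learner is $(\vartheta T/4)$-safe.

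\emph{Environments.} Split time into epochs of $D=\lceil1/x\rceil$ rounds, the last possibly shorter. There are at most $2xT$ epochs. Let $\Lambda=\log_2(2D)$. Within an epoch, number the rounds from $1$, and let $\mathrm{pa}(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$, and obtain $W_t$ from $W_{\mathrm{pa}(t)}$ by adding an independent centered Gaussian of variance $2^{-10}/\Lambda$.

Taking a parent deletes a nonzero binary digit, so $\Var(W_t)\le2^{-10}$. The intervals $(\mathrm{pa}(t),t]$ of any one length are disjoint, so each round lies in at most $\Lambda$ of them.

Actions outside $S$ have loss one. In the reference environment, $v\in S$ has mean $1/2+W_t-\vartheta\one\{v=u\}$, clipped to $[1/4,3/4]$. For $a\in S\setminus\{u\}$, environment $a$ also subtracts $2\vartheta$ from the mean of $a$ before clipping.

Let $\chi^a_t=\one\{I_t\in S,\ a\in N^+(I_t)\}$, with $\chi^a_0=0$ in each epoch. Add to the record a variable $O_t$, equal to $W_t$ in the reference environment and to $W_t-2\vartheta\chi^a_t$ in environment $a$. Stop the record just before the number of switches plus the number of rounds outside $S$ would exceed $xT$.

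\emph{A distinguishing event.} Let $E$ be the event that the record is never stopped and that at least $T/2$ rounds have $I_t=u$ and $|O_t|\le1/8$.

Consider the reference environment. By the inequalities of Chebyshev and Markov, with probability at least $3/4$ no more than $T/4$ rounds have $|W_t|>1/8$. In any other round, playing an action other than $u$ costs at least $\vartheta$. Each round outside $S$ costs at least $1/4$. If also $\overline\cR\le\vartheta T/4$, then $E$ occurs. So $E$ has probability at least $3/4-2\delta\ge1/2$.

In environment $a$, a round with $|O_t|\le1/8$ has no clipping, and playing $u$ in it costs $\vartheta$. So $E$ forces $\overline\cR\ge\vartheta T/2$ and has probability at most $2\delta$. Let $\KL_a$ be the relative entropy of the stopped record, from the reference environment to environment $a$. By \eqref{eq:test}, $\KL_a\ge\lambda/4$.

\emph{Information.} Given the past record and $I_t$, the variable $O_t$ is Gaussian with variance $2^{-10}/\Lambda$ in both environments. The two means differ by $2\vartheta|\chi^a_t-\chi^a_{\mathrm{pa}(t)}|$.

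Now condition also on $O_t$. If $I_t\in S$, then at most one member $v$ is observed. Its mean is the clipped value of $1/2+O_t-\vartheta\one\{v=u\}$ in both environments, so the feedback adds no relative entropy. If $I_t\notin S$, only the mean of $a$ differs, and it differs by at most $2\vartheta$.

Let $N_a$ count the recorded rounds with $\chi^a_t\ne\chi^a_{t-1}$. Let $T_a$ count the recorded rounds outside $S$ that observe $a$. The chain rule gives, with expectations in the reference environment,
\[
\KL_a\le2^{11}\Lambda^2\vartheta^2\,\E N_a+22\vartheta^2\,\E T_a.
\]
We now use the packing constraints. A switch adds at most $2\eps$ to $\sum_az_aN_a$, and the start of an epoch adds at most $\eps$. A round outside $S$ adds at most one to $\sum_az_aT_a$. Hence $\sum_az_aN_a\le4\eps xT$ and $\sum_az_aT_a\le xT$. Therefore
\[
\frac{|z|\lambda}8\le\sum_{a\in S\setminus\{u\}}z_a\KL_a\le(2^{13}\eps\Lambda^2+22)\,c_0^2x^3T\le(2^{13}\eps\Lambda^2+22)\,c_0^2|z|\lambda.
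\]
Since $\eps\Lambda^2\le CC_1$, this is a contradiction when $c_0$ is small in terms of $C_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We sample and delete, as in \cite{ACDK15,source}, but keep fractional weights. Let $z$ be an $\eps$-packing on $A$ with $|z|=\gamma_\eps$. Observability gives $z_i\le1$. Sample each action $i$ independently with probability $\frac14\min\{1,z_i/\eps\}$, and give it weight $w_i=\max\{\eps,z_i\}$. Its expected sampled weight is $z_i/4$. Call $i$ \emph{small} if $z_i\le\eps$.

Delete a sampled action $i$ if it observes another sampled action. Also delete it if one of its observers observes more than $4/\eps$ small sampled actions other than $i$. Given that $i$ is sampled, the first event has probability at most $z(N^+(i))/(4\eps)\le1/4$. By the exponential Markov inequality, the second has probability at most
\[
d\exp\Bigl(\frac{e-1}{4\eps}-\frac4\eps\Bigr)\le de^{-3/\eps}\le\frac14.
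\]
So for some outcome, the set $S$ of survivors has $w(S)\ge\gamma_\eps/8$.

A member of $S$ observes no other member. If it observes itself, then it is small and has weight $\eps$. Any action observes weight at most $4+\eps$ from small survivors, and at most one from the other survivors. If $|S|\ge2$, the restriction of $w/6$ to $S$ is therefore the required packing.

It remains to treat $S=\{i\}$, where $w_i\ge\gamma_\eps/8$. If $i$ is small, put weight $\eps/2$ on each member of a concealed pair, which gives mass $\eps=w_i$. Otherwise no member of $A$ observes $i$. For any $j\in A\setminus\{i\}$, the pair $\{i,j\}$ is then concealed, and weight one on $i$ is an $\eps$-packing of mass at least $w_i$.
\end{proof}

\end{document}
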